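# How Many Meta Models Does Generalized Meta Federated Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized meta federated learning (FL) trains a shared model for a prescribed number $\nu$ of local fine-tuning steps. The number of steps that agents can afford may be known only at deployment, and a model trained for one value can be poor for another. We ask how many models a server must store so that, for every $\nu\le T$, one of them is within a factor $1+\epsilon$ of optimal. For $N$ least-squares agents in dimension $d\ge4$, with stepsize $\alpha$, smoothness $L$ and fixed $\epsilon$, the worst-case answer is $\Theta(1+\min\{\alpha LT,\sqrt{\alpha LTd},Nd^2\})$. In particular, finitely many models serve every $\nu$, however ill-conditioned the data. Their worst-case number is $\Theta(Nd^2/\sqrt\epsilon)$ for $\epsilon\le1$, and we find the leading constant when each agent has few samples. General smooth losses admit no such saturation: two agents with one parameter can already require $\Omega(\alpha LT)$ models. The main tool is a sharp bound on the length of a path of subspaces, proved through negative association.

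## 1 Introduction

In federated learning (FL), $N$ agents with losses $f_1,\dots,f_N$ on $\mathbb R^d$ train a common model while keeping their data local [1]. When their data differ, it is useful to treat this model as a starting point for local fine-tuning. Building on model-agnostic meta learning (MAML) [2], Fallah et al. [3] optimize the average loss after one gradient step. Jamali, Saber and Bae [4] allow any number $\nu$ of steps and minimize

$$F_\nu(\mathbf w):=\frac1N\sum_{i=1}^Nf_i(\mathbf w^i_\nu),\qquad \mathbf w^i_0:=\mathbf w,\qquad \mathbf w^i_l:=\mathbf w^i_{l-1}-\alpha\nabla f_i(\mathbf w^i_{l-1}).\tag{1}$$

We call $\nu$ the *budget*. It is fixed before training, and the additional experiments of [4] show a marked loss of accuracy when a model trained for three steps is given only one. A server that does not know the eventual budget could store one model for each value. We ask how many of these models it actually needs.

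Earlier analyses treat one budget at a time. Convergence for a fixed $\nu$ is studied in [4, 5]. For quadratic losses, Charles and Konečný [6] identify (1) as a reweighted quadratic and bound the distance from its minimizer to that of the average loss, and Collins et al. [7] study how the MAML solution depends on task difficulty. The closest work on covering a family of objectives concerns regularization paths. Mairal and Yu [8] cover the Lasso path with $\lceil\log(\lambda_{\max}/\lambda_{\min})/\sqrt\epsilon\rceil$ pieces, and Giesen et al. [9] obtain the order $1/\sqrt\epsilon$ for concavely parameterized problems. These bounds depend on the parameter range or on the data. Small sets of solutions that serve many objectives are also studied as portfolios [10]. Counting exchanges of indices is a familiar way to avoid such dependence, as in layered least squares [11] and parametric matroid optimization [12]. We know of no earlier bound for the family (1).

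This paper determines the worst-case number of models, with matching upper and lower bounds. For $N\ge2$, $d\ge4$ and $\alpha L\le1/2$, the results are as follows.

| Losses | Budgets | Worst-case number of models |
|---|---|---|
| least squares | all $\nu\ge0$ | $\Theta(Nd^2/\arctan\sqrt\epsilon)$ |
| least squares | $\nu\le T$ | $\Theta_\epsilon(1+\min\{\alpha LT,\sqrt{\alpha LTd},Nd^2\})$ |
| nonnegative and smooth | $\nu\le T$ | $\Theta_\epsilon(1+\alpha LT)$ |

Here $\Theta_\epsilon$ hides constants that depend only on $\epsilon$. The first row has absolute constants, and its lower bound remains $\Omega(Nd^2)$ for arbitrarily large approximation factors. Throughout, all agents use the same budget and exact gradients.

## 2 Generalized Meta FL under an Unknown Number of Fine-Tuning Steps

Write $F_\nu^*:=\min_{\mathbf w}F_\nu(\mathbf w)$. We assume $0<\alpha L<1$ and $\epsilon>0$, and set

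$$\gamma:=-\log(1-\alpha L),\qquad\phi:=\arctan\sqrt\epsilon .$$

Thus $1+\epsilon=1/\cos^2\phi$, and $\alpha L\le\gamma\le2\alpha L$ when $\alpha L\le1/2$.

**Definition 1.** A model $\mathbf w$ *serves* the budget $\nu$ if $F_\nu(\mathbf w)\le(1+\epsilon)F_\nu^*$. For $T\in\mathbb N\cup\{\infty\}$, a *menu* is a set of models such that every integer budget in $[0,T]$ is served by one of them. The least size of a menu is denoted by $K_\epsilon(T)$.

A menu may contain arbitrary models, and the budgets served by one model need not be consecutive. Our lower bounds hold in this generality.

### 2.1 Least-Squares Agents

Until Section 5, the losses have the form

$$f_i(\mathbf w)=f_i^*+\tfrac12(\mathbf w-\mathbf c_i)^{\mathsf T}\mathbf A_i(\mathbf w-\mathbf c_i),\qquad f_i^*\ge0,\quad 0\preceq\mathbf A_i\preceq L\mathbf I.\tag{2}$$

In linear regression, $\mathbf A_i$ is the second-moment matrix of the features of agent $i$. Its rank is at most the agent's number of samples.

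Put $n:=\sum_i\operatorname{rank}\mathbf A_i$. List the nonzero eigenvalues of all agents as $\lambda_1,\dots,\lambda_n$, with eigenvectors $\mathbf u_j$ that are orthonormal within each agent. Let $\mathbf X\in\mathbb R^{n\times d}$ have rows $\sqrt{\lambda_j/(2N)}\,\mathbf u_j^{\mathsf T}$, and let $b_j:=(\mathbf X\mathbf c_i)_j$ when $j$ belongs to agent $i$. Since $\mathbf w_\nu^i-\mathbf c_i=(\mathbf I-\alpha\mathbf A_i)^\nu(\mathbf w-\mathbf c_i)$, we have

$$F_t(\mathbf w)=\bar f+\|\mathbf D_t(\mathbf X\mathbf w-\mathbf b)\|^2,\qquad\mathbf D_t:=\operatorname{diag}(e^{-\gamma_jt}),\tag{3}$$

where $\bar f:=\frac1N\sum_if_i^*$ and $\gamma_j:=-\log(1-\alpha\lambda_j)\in(0,\gamma]$. We use (3) to define $F_t$ for every real $t$, and denote its minimizer by $\mathbf w_t^*$. Finally, let

$$\mathbf H_t:=\mathbf X^{\mathsf T}\mathbf D_t^2\mathbf X,\qquad Z(t):=\det\mathbf H_t,\qquad\sigma_t:=\tfrac12\sqrt{(\log Z)''(t)} .$$

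These quantities are well defined under Assumption 1 below; see (4).

### 2.2 Menu Construction Algorithm

**Algorithm 1: Menu Construction**

*Input:* losses (2), horizon $T$, accuracy $\epsilon$.

1. Of the two functions $t\mapsto\gamma/2$ and $t\mapsto\sigma_t$, choose the one with the smaller integral $\Lambda$ over $[0,T]$.
2. Split $[0,T]$ into $\max\{1,\lceil\Lambda/\phi\rceil\}$ intervals on which this function has equal integrals.
3. For each bounded interval that contains an integer, let $a$ and $b$ be its least and greatest integers, and store $\mathbf w^*_{(a+b)/2}$.
4. If the last interval is unbounded, store a limit point of $\mathbf w_t^*$ as $t\to\infty$.

**Remark 1.** The intervals depend on the matrices $\mathbf A_i$ but not on the labels. Half-integer budgets are easy to train for, because

$$\nabla F_{(a+b)/2}(\mathbf w)=\frac1N\sum_i\nabla f_i(\mathbf w^i_{a+b}).$$

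The right-hand side is the first-order update direction of [4] with $a+b$ steps. This relation between exact and first-order updates on quadratics appears in [6].

## 3 Menu Size Analysis

We first bound the cost of training for the wrong budget by an angle between two subspaces. We then bound the total angle through which these subspaces can turn.

### 3.1 Assumptions

**Assumption 1.** The losses have the form (2), and $\sum_i\mathbf A_i\succ0$.

The second condition only removes directions on which no loss depends. It gives $\operatorname{rank}\mathbf X=d\le n\le Nd$. We assume no bound on condition numbers or on the heterogeneity of the agents.

### 3.2 Three Useful Lemmas

Let $V_t\subseteq\mathbb R^n$ be the column space of $\mathbf D_t\mathbf X$, and let $\theta(s,s')$ be the largest principal angle between $V_s$ and $V_{s'}$.

**Lemma 1.** *Under Assumption 1, for all real $s$ and $t$,*

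$$F_s(\mathbf w_t^*)\le\frac{F_s^*}{\cos^2\theta(s,2t-s)}\le\frac{Z(s)\,Z(2t-s)}{Z(t)^2}\,F_s^* .$$

*Proof.* See Appendix A.

Both inequalities are equalities for two agents in dimension one with $\bar f=0$. The lemma is a form of the classical comparison between differently weighted least-squares fits, and the determinant ratio is the inefficiency measure of Bloomfield and Watson [13].

For a $d$-element set $S\subseteq[n]$, let $\mathbf X_S$ consist of the corresponding rows, and put $\gamma(S):=\sum_{j\in S}\gamma_j$. By the Cauchy–Binet formula,

$$\mu_t(S):=\frac{\det(\mathbf X_S)^2\,e^{-2t\gamma(S)}}{Z(t)}$$

is a probability distribution. Differentiation gives, for any function $\psi$ of $S$,

$$\frac{d}{dt}\mathbb E_t[\psi]=-2\operatorname{Cov}_t(\psi,\gamma(S)),\qquad\sigma_t^2=\operatorname{Var}_t(\gamma(S)).\tag{4}$$

**Lemma 2.** *Under Assumption 1, for $s\le s'$,*

$$\theta(s,s')\le\min\Big\{\frac{\gamma(s'-s)}2,\ \int_s^{s'}\sigma_t\,dt\Big\}.$$

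*Proof.* See Appendix B.

The next lemma is the core of the upper bound. Although $\mu_t$ may have $\binom nd$ atoms, the length of its path is only polynomial in $n$ and $d$.

**Lemma 3.** *Under Assumption 1,*

$$\int_{-\infty}^{\infty}\sigma_t\,dt\le\frac\pi2\,d(n-d),\qquad\int_0^T\sigma_t\,dt\le\sqrt{\frac{\gamma Td}2}.$$

*Proof.* See Appendix C.

The second inequality uses the mechanism behind the short cooling schedules of Štefankovič, Vempala and Vigoda [14]. The first has a geometric reading. The curve $V_t$ is a trajectory of Oja's subspace flow [15], and $\sigma_t$ is its speed in the Plücker metric. The proof applies to any matrix $\mathbf X$ of rank $d$ and any real rates $\gamma_j$. Hence, for any symmetric matrix, every trajectory of that flow has length at most $\pi/2$ times the dimension of the Grassmannian. Theorem 2 shows that the constant $\pi/2$ cannot be lowered.

### 3.3 Upper Bound

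**Theorem 1.** *Under Assumption 1, for every $T\in\mathbb N\cup\{\infty\}$, Algorithm 1 returns a menu of size at most $\max\{1,\lceil\Lambda/\phi\rceil\}$, where*

$$\Lambda\le\min\Big\{\frac{\gamma T}2,\ \sqrt{\frac{\gamma Td}2},\ \frac\pi2\,d(n-d)\Big\}.\tag{5}$$

*Proof.* See Appendix D.

**Remark 2.** For full-rank agents, the bound grows linearly in $T$ until $\gamma T$ is of order $d$. It then grows as $\sqrt T$, independently of the number of agents, until $\gamma T$ is of order $N^2d^3$. After that it stops growing. The guarantee also holds for the excess loss $F_\nu-\bar f$, since the algorithm does not depend on $\bar f$.

## 4 Lower Bounds

We now show that all three terms in (5) are needed. In every instance of this section, the nonzero eigenvalues of all agents lie in $[L/4,L]$.

### 4.1 Unbounded Number of Steps

**Theorem 2.** *Let $m<d<Nm$. There is an instance satisfying Assumption 1, with $\operatorname{rank}\mathbf A_i\le m$ for every $i$, such that*

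$$K_\epsilon(\infty)\ge1+(d-m)(Nm-d)\Big(\Big\lceil\frac\pi{2\phi}\Big\rceil-1\Big).$$

*Proof.* See Appendix F.

For the same class, Theorem 1 gives $K_\epsilon(\infty)\le\lceil\pi d(Nm-d)/(2\phi)\rceil$. In the few-shot regime $m/d\to0$, with $\epsilon\to0$, the worst-case menu size is therefore

$$(1+o(1))\,\frac{\pi\,d(Nm-d)}{2\sqrt\epsilon}.$$

For all sufficiently large $\epsilon$, it lies between $1+(d-m)(Nm-d)$ and $1+d(Nm-d)$.

**Remark 3.** If ranks are unrestricted, $N\ge2$ and $d\ge4$, take $m=\lceil3d/4\rceil$. Then $(d-m)(Nm-d)\ge Nd^2/28$. Also $\lceil\pi/(2\phi)\rceil-1\ge\pi/(4\phi)$. The worst-case value of $K_\epsilon(\infty)$ is thus $\Theta(Nd^2/\phi)$, uniformly in $\epsilon>0$. Even two agents can require quadratically many models in $d$.

### 4.2 Bounded Number of Steps

**Theorem 3.** *For every $\epsilon>0$ there is $c_\epsilon>0$ with the following property. If $\alpha L\le1/2$, $N\ge2$, $d\ge4$ and $T\in\mathbb N$, then some instance satisfying Assumption 1 has*

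$$K_\epsilon(T)\ge c_\epsilon\Big(1+\min\big\{\alpha LT,\sqrt{\alpha LTd},Nd^2\big\}\Big).$$

*Proof.* See Appendix G.

Both theorems use one construction. As the budget grows, the best model passes its unavoidable error along a route of increasingly fast eigendirections. At the end of the route, a new error takes over in a slow direction. The routes can share directions, which produces far more changes of model than there are eigenvectors.

## 5 General Smooth Losses

The last two regimes of (5) depend on the quadratic structure. They disappear under the regularity conditions of [4], which require bounded gradients, Lipschitz gradients and Lipschitz Hessians.

**Theorem 4.** *Let $T\in\mathbb N$. If the losses are nonnegative and $L$-smooth and every $F_\nu$ attains its minimum, then*

$$K_\epsilon(T)\le1+\frac{2\gamma T}{\log(1+\epsilon)}.$$

*Conversely, there is such an instance with $N=2$, $d=1$ and $K_\epsilon(T)\ge c_\epsilon(1+\alpha LT)$, where $c_\epsilon>0$ depends only on $\epsilon$. Its losses are infinitely differentiable, and their first three derivatives are bounded by an absolute constant times $L$.*

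*Proof.* See Appendix H.

Adding unused coordinates and agents with zero loss extends the lower bound to all $d\ge1$ and $N\ge2$.

## 6 Conclusion

We determined how many meta models are needed when the number of fine-tuning steps is unknown at training time. For least-squares agents, the worst-case number grows linearly with the horizon, then as its square root, and finally saturates. For general smooth losses it stays linear. The dependence on $\epsilon$ is matched only for the unbounded horizon. The lower bounds concern relative error, and the optimal losses in our instances become very small. Sharp $\epsilon$-dependence at finite horizons, and menus for stochastic fine-tuning, remain open.

## Appendix A. Proof of Lemma 1

Put $s':=2t-s$. The columns of $\mathbf Q_s:=\mathbf D_s\mathbf X\mathbf H_s^{-1/2}$ form an orthonormal basis of $V_s$, and

$$\mathbf Q_s^{\mathsf T}\mathbf Q_{s'}=\mathbf H_s^{-1/2}\mathbf H_t\mathbf H_{s'}^{-1/2}.$$

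The singular values of this matrix are the cosines of the principal angles. They lie in $[0,1]$, so the smallest is at least their product:

$$\cos\theta(s,s')\ge\frac{Z(t)}{\sqrt{Z(s)Z(s')}}>0.\tag{6}$$

This proves the second inequality.

Let $\mathbf r:=\mathbf D_s(\mathbf X\mathbf w_t^*-\mathbf b)$. Since $\mathbf D_{s'}\mathbf D_s=\mathbf D_t^2$, the normal equations for $\mathbf w_t^*$ say that $\mathbf r\perp V_{s'}$. Every unit vector in $V_s$ is within distance $\sin\theta(s,s')$ of $V_{s'}$. The projection of $\mathbf r$ onto $V_s$ therefore has norm at most $\|\mathbf r\|\sin\theta(s,s')$. Hence

$$F_s^*-\bar f=\operatorname{dist}(\mathbf r,V_s)^2\ge\cos^2\theta(s,s')\,\|\mathbf r\|^2=\cos^2\theta(s,s')\,\big(F_s(\mathbf w_t^*)-\bar f\big).$$

The first inequality follows because $\bar f\ge0$. ∎

## Appendix B. Proof of Lemma 2

For $\mathbf x\ne0$, the unit vector $\mathbf v_t:=\mathbf D_t\mathbf X\mathbf x/\|\mathbf D_t\mathbf X\mathbf x\|$ satisfies

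$$\dot v_{t,j}=-\Big(\gamma_j-\sum_l\gamma_lv_{t,l}^2\Big)v_{t,j}.$$

Its speed is the standard deviation of a random variable with values in $[0,\gamma]$, and so is at most $\gamma/2$. Every unit vector of $V_s$ is thus within angle $\gamma(s'-s)/2$ of $V_{s'}$. This is the first bound.

In the same way, the unit vector $\boldsymbol\zeta_t:=(\sqrt{\mu_t(S)})_S$ has speed $\sigma_t$. The inner product $\langle\boldsymbol\zeta_s,\boldsymbol\zeta_{s'}\rangle$ equals the determinant ratio in (6), with $t=(s+s')/2$. Consequently,

$$\theta(s,s')\le\arccos\langle\boldsymbol\zeta_s,\boldsymbol\zeta_{s'}\rangle\le\int_s^{s'}\sigma_t\,dt.\qquad∎$$

## Appendix C. Proof of Lemma 3

We use negative association of determinantal measures [16, Eq. (2.1) and Theorem 8.1]. Let $\mathbf M$ be an $n\times d$ matrix of rank $d$, and draw a $d$-element set $S$ with probability proportional to $\det(\mathbf M_S)^2$. Then two increasing functions of $S$ that depend on disjoint sets of indices have nonpositive covariance. This applies to $\mu_t$ with $\mathbf M=\mathbf D_t\mathbf X$.

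Order the rows so that $\gamma_1\le\dots\le\gamma_n$, and write $S=\{j_1<\dots<j_d\}$. Then $a\le j_a\le a+n-d$. Consider the $d(n-d)$ indicators

$$I_{a,k}:=\mathbb 1\{j_a>k\},\qquad1\le a\le d,\quad a\le k<a+n-d.$$

Telescoping gives

$$\gamma(S)=\sum_{a=1}^d\gamma_a+\sum_{a,k}(\gamma_{k+1}-\gamma_k)I_{a,k}.\tag{7}$$

Any two of these indicators are nonnegatively correlated. Indeed, for $k\le k'$,

$$I_{a,k}=\mathbb 1\{|S\cap[k]|<a\},\qquad I_{a',k'}=\mathbb 1\{|S\setminus[k']|>d-a'\}.$$

The first expression is decreasing, the second is increasing, and they depend on disjoint sets of indices.

The support of $\mu_t$ does not depend on $t$, so we may discard the indicators that are constant on it. Denote the remaining ones by $I_e$. Let $g_e\ge0$ be their coefficients in (7), $p_e(t)\in(0,1)$ their means, and $s_e:=\sqrt{p_e(1-p_e)}$. Nonnegative correlation gives

$$C_e:=\operatorname{Cov}_t(I_e,\gamma(S))\ge0,\qquad g_es_e\le\sigma_t.$$

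Therefore

$$\sigma_t^2=\sum_eg_eC_e\le\sigma_t\sum_e\frac{C_e}{s_e}.$$

By (4), $\dot p_e=-2C_e$, and we obtain

$$\sigma_t\le\sum_e\frac{C_e}{s_e}=-\frac d{dt}\sum_e\arcsin\sqrt{p_e(t)}.$$

The last sum has at most $d(n-d)$ terms, each in $[0,\pi/2]$. Integration proves the first inequality.

For the second, (4) gives $\frac d{dt}\mathbb E_t[\gamma(S)]=-2\sigma_t^2$. Since $0\le\gamma(S)\le\gamma d$, we have $\int_0^T\sigma_t^2\,dt\le\gamma d/2$. The Cauchy–Schwarz inequality completes the proof. ∎

## Appendix D. Proof of Theorem 1

Lemma 3 gives (5). By Lemma 2, $\theta(s,s')\le\phi$ whenever $s$ and $s'$ lie in the same interval of the algorithm. If $\nu\in[a,b]$, then also $a+b-\nu\in[a,b]$. Lemma 1 therefore shows that $\mathbf w^*_{(a+b)/2}$ serves $\nu$.

If $\nu$ lies in an unbounded last interval, then so does $2t-\nu$ for all $t\ge\nu$. Hence $F_\nu(\mathbf w_t^*)\le(1+\epsilon)F_\nu^*$ for all $t\ge\nu$. The sublevel sets of $F_\nu$ are compact. Thus $\mathbf w_t^*$ has a limit point, and every limit point serves every such $\nu$. ∎

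## Appendix E. Intermediate Results

A *system* consists of affine functions $r_1,\dots,r_n$ on $\mathbb R^k$ and *levels* $\ell_1,\dots,\ell_n\in[0,q]$. We require that the functions have no common zero and that their linear parts have rank $k$. In Appendices E–G, $n$ denotes the number of these functions. Define

$$G_z(\mathbf v):=\sum_je^{\ell_jz}r_j(\mathbf v)^2,\qquad G_z^*:=\min_{\mathbf v}G_z(\mathbf v)>0.$$

Call $\mathbf v$ *$C$-good at $z$* if $G_z(\mathbf v)\le CG_z^*$. A set of reals is *$C$-separated* if no $\mathbf v$ is $C$-good at two of its points. We may translate such a set freely, by rescaling the functions $r_j$.

### E.1 From Systems to Agents

**Lemma 4.** *Let $\eta\in(0,1]$, $\delta>0$ and $\delta q\le\gamma$. Suppose a system with $k<d$ and $n\le(N-1)(d-k)$ has a $(1+\eta)(1+\epsilon)$-separated set of $M$ points in $\{0,\delta,\dots,P\delta\}$. Then some instance satisfying Assumption 1 has*

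$$K_\epsilon(\nu_0+P)\ge M,\qquad\nu_0:=\lceil2\gamma^{-1}\log(4n/\eta)\rceil.$$

*Its matrices have rank at most $d-k$ and nonzero eigenvalues in $[L/4,L]$.*

*Proof.* Set $\gamma_0:=\gamma/4$ and $\gamma_j:=\gamma-\delta\ell_j/2\in[\gamma/2,\gamma]$ for $j\ge1$. By concavity, $\lambda_j:=(1-e^{-\gamma_j})/\alpha$ lies in $[L/4,L]$ for all $j\ge0$.

Write $r_j(\mathbf v)=\mathbf a_j^{\mathsf T}\mathbf v-b_j$. Put $\kappa_j:=\kappa(\lambda_je^{\delta\ell_j\nu_0})^{-1/2}$, with $\kappa>0$ so small that $\sum_j\kappa_j^2\|\mathbf a_j\|^2\le1$.

Divide $[n]$ into $N-1$ groups, possibly empty, of size at most $d-k$. Within a group, the identity minus the Gram matrix of the vectors $\kappa_j\mathbf a_j$ is positive semidefinite. It is therefore the Gram matrix of some vectors $\mathbf o_j\in\mathbb R^{d-k}$. The vectors $\mathbf u_j:=(\kappa_j\mathbf a_j,\mathbf o_j)$ are then orthonormal within each group. For $\mathbf w=(\mathbf v,\mathbf y)$, define

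$$f_i(\mathbf w):=\frac12\sum_{j\in\text{group }i}\lambda_j(\mathbf u_j^{\mathsf T}\mathbf w-\kappa_jb_j)^2\quad(i<N),\qquad f_N(\mathbf w):=\frac{\lambda_0}2\|\mathbf y\|^2.$$

Assumption 1 holds because the $\mathbf a_j$ span $\mathbb R^k$. With $\omega_j:=\lambda_je^{-2\gamma_j\nu}$,

$$2NF_\nu(\mathbf v,\mathbf y)=\omega_0\|\mathbf y\|^2+\sum_{j\ge1}\omega_j\big(\kappa_jr_j(\mathbf v)+\mathbf o_j^{\mathsf T}\mathbf y\big)^2.$$

In particular, $2NF_\nu(\mathbf v,0)=\kappa^2e^{-2\gamma\nu}G_{\delta(\nu-\nu_0)}(\mathbf v)$.

For $\nu\ge\nu_0$ we have $\sum_{j\ge1}\omega_j\le4ne^{-\gamma\nu/2}\omega_0\le\eta\omega_0$. Since $\|\mathbf o_j\|\le1$, the triangle and Cauchy–Schwarz inequalities give

$$F_\nu(\mathbf v,0)\le(1+\eta)F_\nu(\mathbf v,\mathbf y).$$

If $(\mathbf v,\mathbf y)$ serves $\nu$, then $\mathbf v$ is therefore $(1+\eta)(1+\epsilon)$-good at $\delta(\nu-\nu_0)$. No model serves two of the $M$ corresponding budgets. ∎

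### E.2 Relay Systems

Fix levels and $J$ *routes* $(j(i,0),\dots,j(i,p))$ of indices in $[n]$, where $1\le i\le J$ and $p\ge1$. Assume:

- **(R1)** $\ell_{j(i,a)}=\ell^{(i)}-a$, where $\ell^{(1)}\le\dots\le\ell^{(J)}$.
- **(R2)** No route contains the first index of a later route or the last index of an earlier route.

Fix a spacing $h\ge1$ and *transition times*

$$z_{i,a}=z_{i,1}+h(a-1)\quad(1\le a\le p),\qquad z_{i+1,1}\ge z_{i,p}+h.$$

Put $\tau_i:=z_{i+1,1}-h/2$ for $0\le i<J$, and $\tau_J:=z_{J,p}+h/2$. For $0\le a\le p$, define lines $\psi_{i,a}(z):=\ell_{j(i,a)}z+\beta_{i,a}$ by $\beta_{1,0}=0$ and

$$\psi_{i,a}(z)-\psi_{i,a-1}(z)=z_{i,a}-z,\qquad\psi_{i,p}(\tau_i)=\psi_{i+1,0}(\tau_i)\quad(i<J).\tag{8}$$

Let $g_i:=\min_a\psi_{i,a}$. The function $g$ that equals $g_i$ on $[\tau_{i-1},\tau_i]$ is continuous by (8).

The *relay system* consists of the coordinate functions $r_j$ on the affine subspace of $\mathbb R^n$ given by

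$$\sum_{a=0}^pe^{-\beta_{i,a}/2}\,r_{j(i,a)}=1,\qquad i=1,\dots,J.\tag{9}$$

By (R2), each equation contains an index that no earlier one contains. Hence $k=n-J$. Write

$$\Sigma_i(z):=\sum_ae^{-\psi_{i,a}(z)},\qquad W_i:=[z_{i,1}-h/4,\ z_{i,p}+h/4].$$

The least cost of satisfying the $i$th equation alone is $1/\Sigma_i(z)$. On $W_i$, the other equations add almost nothing.

**Lemma 5.** *For every $\eta>0$ there is $h_0$, depending only on $\eta$, such that every relay system with $h\ge h_0$ satisfies $G_z^*\le(1+\eta)/\Sigma_i(z)$ for all $z\in W_i$.*

*Proof.* Fix $z\in W_i$ and substitute $\rho_j:=e^{\ell_jz/2}r_j$. Then $G_z=\|\boldsymbol\rho\|^2$, and the $l$th equation in (9) becomes

$$\langle\boldsymbol\xi_l,\boldsymbol\rho\rangle=\Sigma_l^{-1/2}.$$

Here $\boldsymbol\xi_l$ is the unit vector with entry $\xi_{l,a}:=(e^{-\psi_{l,a}}/\Sigma_l)^{1/2}$ at index $j(l,a)$, and zeros elsewhere. If $\boldsymbol\Xi$ is the matrix with these rows, the solution of least norm gives

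$$G_z^*\le\sigma_{\min}(\boldsymbol\Xi)^{-2}\sum_l\Sigma_l^{-1}.\tag{10}$$

We first bound the singular value. For $l>i$ and $a\ge1$, we have $z_{l,a}-z\ge(l-i)h/2$. By (8), $\xi_{l,a}^2\le e^{-(l-i)h/2}\xi_{l,a-1}^2$. Summing over $a$ yields

$$\|\boldsymbol\xi_l-\mathbf e_{j(l,0)}\|^2\le2(1-\xi_{l,0}^2)\le2e^{-(l-i)h/2}.$$

For $l<i$, the same argument in reverse gives $\|\boldsymbol\xi_l-\mathbf e_{j(l,p)}\|^2\le2e^{-(i-l)h/2}$. By (R2), these coordinate vectors together with $\boldsymbol\xi_i$ are orthonormal. Therefore

$$\sigma_{\min}(\boldsymbol\Xi)\ge1-2\Big(\sum_{s\ge1}e^{-sh/2}\Big)^{1/2}.$$

Next we bound the sum in (10). Let $i\le l<J$. By (R1), $g_{l+1}-g_l$ is nondecreasing on $(-\infty,\tau_l]$. It vanishes at $\tau_l$ and has slope at least $1$ on $[z_{l,p},\tau_l]$. Hence $g_{l+1}(z)\le g_l(z)-h/4$.

Similarly, for $1<l\le i$, the difference $g_{l-1}-g_l$ is nonincreasing on $[\tau_{l-1},\infty)$. It vanishes at $\tau_{l-1}$ and has slope at most $-1$ on $[\tau_{l-1},z_{l,1}]$. Hence $g_{l-1}(z)\le g_l(z)-h/4$. Together these give

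$$g_l(z)\le g_i(z)-|l-i|h/4.$$

The sequence $a\mapsto\psi_{i,a}(z)$ has second differences $h$. Summing outward from its minimum gives $\Sigma_i\le e^{-g_i}(1+2\sum_{s\ge0}e^{-sh})\le5e^{-g_i}$. Since $\Sigma_l^{-1}\le e^{g_l}$,

$$\sum_l\Sigma_l^{-1}\le\Sigma_i^{-1}\Big(1+10\sum_{s\ge1}e^{-sh/4}\Big).$$

Both error terms depend only on $h$ and tend to zero as $h\to\infty$. ∎

Call the transition $(i,a)$ *steep* if

$$\psi_{i,a-1}\ge g+h/2\quad\text{on }[z_{i,a}+h/2,\ \tau_J].\tag{11}$$

By (8), this inequality always holds on $[z_{i,a}+h/2,\tau_i]$.

**Lemma 6.** *Let $C>1$, $\phi_C:=\arccos C^{-1/2}$ and $Q:=\lceil\pi/(2\phi_C)\rceil\ge2$. There are rationals $x_1<\dots<x_Q$ and a number $h_1$, depending only on $C$, with the following property. In every relay system with $h\ge h_1$, the points*

$$z_{i,a}+x_b\quad\big((i,a)\text{ steep},\ 1\le b<Q\big)\qquad\text{and}\qquad z_{J,p}+x_Q$$

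*are distinct and form a $C$-separated set.*

*Proof.* Choose $\phi'>\phi_C$ with $(Q-1)\phi'<\pi/2$, and define $\eta>0$ by $(1+\eta)^2C=1/\cos^2\phi'$. Choose rationals $x_b$ such that the angles $\vartheta_b:=\arctan e^{x_b/2}$ increase by more than $\phi'$ at each step. Take $h\ge4\max_b|x_b|$, large enough that Lemma 5 applies and $\sum_{s\ge1}e^{-3sh/4}\le\eta$.

Fix a transition $(i,a)$ and a solution $\mathbf r$ of (9). Let

$$U:=\sum_{a'<a}e^{-\beta_{i,a'}/2}r_{j(i,a')},\qquad\Sigma^-:=\sum_{a'<a}e^{-\psi_{i,a'}},\qquad\Sigma^+:=\sum_{a'\ge a}e^{-\psi_{i,a'}}.$$

By the Cauchy–Schwarz inequality, for every $z$,

$$G_z(\mathbf r)\ge\frac{U^2}{\Sigma^-(z)}+\frac{(1-U)^2}{\Sigma^+(z)}.\tag{12}$$

By (8) and geometric summation, $\Sigma^-\le(1+\eta)e^{-\psi_{i,a-1}}$ for $z\ge z_{i,a}-h/4$. Likewise, $\Sigma^+\le(1+\eta)e^{-\psi_{i,a}}$ for $z\le z_{i,a}+h/4$.

Suppose $\mathbf r$ is $C$-good at $z=z_{i,a}+x_b$. At this point $e^{-\psi_{i,a}}/e^{-\psi_{i,a-1}}=\tan^2\vartheta_b$. Also, Lemma 5 gives $G_z^*\le(1+\eta)/(e^{-\psi_{i,a-1}}+e^{-\psi_{i,a}})$. Thus (12) implies

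$$\frac{U^2}{\cos^2\vartheta_b}+\frac{(1-U)^2}{\sin^2\vartheta_b}\le\frac1{\cos^2\phi'}.$$

The left-hand side equals $1+(U-\cos^2\vartheta_b)^2/(\sin\vartheta_b\cos\vartheta_b)^2$, so

$$\cos\vartheta_b\cos(\vartheta_b+\phi')\le U\cos\phi'\le\cos\vartheta_b\cos(\vartheta_b-\phi').\tag{13}$$

Since the angles are more than $\phi'$ apart, the intervals in (13) are disjoint for different $b$. Hence $\mathbf r$ is not good at two points of the same transition.

If $b<Q$, then $\vartheta_b+\phi'<\pi/2$. So (13) gives $U\ge u_0$, for some $u_0>0$ depending only on $C$. Suppose also that $(i,a)$ is steep, and let $z'$ be a listed point of a later transition. Then $z'\ge z_{i,a}+3h/4$, and Lemma 5 gives $G_{z'}^*\le(1+\eta)e^{g(z')}$. By (11) and (12),

$$G_{z'}(\mathbf r)\ge\frac{u_0^2\,e^{\psi_{i,a-1}(z')}}{1+\eta}\ge\frac{u_0^2\,e^{h/2}}{(1+\eta)^2}\,G_{z'}^*.$$

This exceeds $CG_{z'}^*$ once $h$ is large in terms of $C$. ∎

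### E.3 Repeating a System

The next lemma multiplies the size of a separated set without increasing the dimension.

**Lemma 7.** *Let $C\ge1$. Suppose a system with parameters $(k,n,q)$ has a $2C$-separated set $\mathcal Z\subseteq[0,Y]$, and $E:=e^{qY}\ge8C$. For every integer $R\ge1$, some system with parameters $(k,Rn,9Rq)$ has the $C$-separated set*

$$\{4bY+s:\ b=0,\dots,R-1,\ s\in\mathcal Z\}.$$

*Proof.* After an affine change of variables and a scaling, $G_0(\mathbf v)=1+\|\mathbf v\|^2$. For $s\in[0,Y]$ we have $G_0\le G_s\le EG_0$, so $1\le G_s^*\le E$. Every $\mathbf v$ that is $2C$-good at such an $s$ satisfies $\|\mathbf v\|<\sqrt{2CE}\le E/2$.

Define

$$\widetilde G_z(\mathbf v):=\sum_{b=0}^{R-1}\kappa_b(z)\,G_{z-4bY}(\mathbf v-bE\mathbf e_1),\qquad\kappa_b(z):=e^{9q(bz-2b^2Y)}.$$

This is a system with levels $9qb+\ell_j\le9Rq$.

Let $z=4bY+s$ with $s\in[0,Y]$, and let $\mathbf v_s$ minimize $G_s$. For an integer $\Delta\ne0$,

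$$\frac{\kappa_{b+\Delta}(z)}{\kappa_b(z)}=e^{9q(\Delta s-2\Delta^2Y)}\le E^{-9\Delta^2}.$$

Moreover, $G_{s-4\Delta Y}\le E^{5|\Delta|}G_0$ and $G_0(\mathbf v_s-\Delta E\mathbf e_1)\le3\Delta^2E^2\le E^{3|\Delta|}$. Evaluating at $\mathbf v_s+bE\mathbf e_1$ gives

$$\widetilde G_z^*\le\kappa_b(z)\Big(G_s^*+\sum_{\Delta\ne0}E^{-|\Delta|}\Big)\le2\kappa_b(z)G_s^*.$$

If $\mathbf v$ is $C$-good for $\widetilde G$ at $z$, then $\mathbf v-bE\mathbf e_1$ is therefore $2C$-good for $G$ at $s$. In particular $\|\mathbf v-bE\mathbf e_1\|<E/2$, which determines $b$. The separation of $\mathcal Z$ then determines $s\in\mathcal Z$. ∎

## Appendix F. Proof of Theorem 2

Choose $\eta\in(0,1]$ so small that $C:=(1+\eta)(1+\epsilon)$ gives $Q=\lceil\pi/(2\phi)\rceil$ in Lemma 6. This is possible because the ceiling function is left-continuous. Set

$$p:=d-m,\qquad J:=Nm-d,\qquad n:=J+p=(N-1)m.$$

Use the levels $\ell_j:=j$ and the routes $j(i,a):=i+p-a$. Conditions (R1) and (R2) hold, and $k=p$.

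Take an integer $h\ge h_1$. Choose integer transition times, working backward from route $J$, such that

$$\tau_i-z_{i,p}\ge h/2+n(\tau_J-\tau_i)\qquad(1\le i<J).$$

By (8), $\psi_{i,a-1}-g$ is at least $\tau_i-z_{i,p}$ at $\tau_i$. Its slope is always at least $-n$. Hence every transition is steep.

Lemma 6 gives a $C$-separated set of $1+Jp(Q-1)$ rational points. After a translation, they are nonnegative multiples of some $\delta\le\gamma/n$. Since $d-k=m$, Lemma 4 gives the required instance. ∎

## Appendix G. Proof of Theorem 3

Put $C:=2(1+\epsilon)$. Fix $h\ge\log(8C)$, depending only on $\epsilon$, large enough for Lemma 6 with $2C$ in place of $C$. Let $J_0:=\lfloor(d+1)/5\rfloor\ge d/8$. Consider integers

$$1\le p\le J\le J_0,\qquad1\le R\le N-1.$$

Give each of $J$ routes a private first index of level $p$ and a private last index of level $0$. Let all routes share $p-1$ intermediate indices, of levels $p-1,\dots,1$. Conditions (R1) and (R2) hold, with

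$$n=2J+p-1\le3J,\qquad k=J+p-1\le2J-1.$$

Take $z_{i,a}:=h((i-1)p+a)$. The slope of $g$ then has period $hp$ and mean $p/2$. The difference $\psi_{i,a-1}-g$ is nonnegative on the full period $[\tau_{i-1},\tau_i]$, and a shift by one period increases it by $hp(p/2-a+1)$. Thus $(i,a)$ is steep whenever $a\le(p+1)/2$.

There are at least $Jp/2$ such transitions. By Lemma 6 and a translation by $-x_1$, their times $z_{i,a}\in[0,hJp]$ form a $2C$-separated set.

Apply Lemma 7 with $q=p$ and $Y=hJp$. The new system has at most $3RJ$ functions and levels in $[0,9Rp]$. It has a $C$-separated set of at least $RJp/2$ multiples of $h$ in $[0,4RhJp]$.

Since $d-k\ge3J$ and $R\le N-1$, Lemma 4 applies with

$$\eta=1,\qquad\delta=\frac h{\lceil9hRp/\gamma\rceil},\qquad P=4RJp\,\lceil9hRp/\gamma\rceil.$$

As $\gamma\le1$, we have

$$\gamma(\nu_0+P)\le1+2\log(12RJ)+40hR^2Jp^2\le c_1R^2Jp^2,$$

where $c_1$ depends only on $\epsilon$. Put $u:=\gamma T/c_1$. We have shown that some instance satisfies

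$$K_\epsilon(T)\ge RJp/2\qquad\text{whenever }R^2Jp^2\le u.$$

If $u<1$, the theorem follows from $K_\epsilon(T)\ge1$. Otherwise choose

$$J:=\min\{J_0,\lfloor u\rfloor\},\qquad p:=\min\{J,\lfloor\sqrt{u/J}\rfloor\},\qquad R:=\min\Big\{N-1,\Big\lfloor\frac{\sqrt{u/J}}p\Big\rfloor\Big\}.$$

These are positive integers with $R^2Jp^2\le u$ and $Rp\ge\min\{(N-1)J,\frac12\sqrt{u/J}\}$.

If $J=\lfloor u\rfloor$, then $RJp\ge u/2$. If $J=J_0$, then

$$RJp\ge\min\big\{(N-1)J_0^2,\ \tfrac12\sqrt{uJ_0}\big\}.$$

Since $\gamma\ge\alpha L$ and $J_0\ge d/8$, both cases give the claimed bound. ∎

## Appendix H. Proof of Theorem 4

**Upper bound.** A nonnegative $L$-smooth function $f$ satisfies $\|\nabla f\|^2\le2Lf$. Hence $\sqrt f$ is $\sqrt{L/2}$-Lipschitz, and a gradient step has length at most $\alpha\sqrt{2Lf}$. One step therefore retains at least a fraction $1-\alpha L$ of $\sqrt f$. It also does not increase $f$. Thus

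$$e^{-2\gamma}F_\nu(\mathbf w)\le F_{\nu+1}(\mathbf w)\le F_\nu(\mathbf w).\tag{14}$$

It follows that a minimizer of $F_\nu$ serves $\nu,\dots,\nu+\lfloor\log(1+\epsilon)/(2\gamma)\rfloor$. Covering $\{0,\dots,T\}$ with such blocks proves the upper bound.

**Lower bound.** Fix a smooth $1$-periodic function $\varphi$, equal to $L$ times a fixed function, with $|\varphi''|\le L/2$. We require that $\varphi$ is positive off the integers and equals $Lx^2/4$ for $|x|\le1/8$. Fix also a smooth function $\chi$, supported in $(-1/2,1/2)$ and equal to $1$ on $[-1/8,1/8]$.

Let $s$ be the least integer with

$$E:=(1-\alpha L/2)^{-s}\ge2(1+\epsilon),$$

and put $M:=\lfloor T/s\rfloor$. For $\kappa>0$ and $0\le k\le M$, define $\eta_k:=\kappa E^{-k}$ and $\delta_k:=2\sqrt{\kappa E^k/L}$. Extend both sequences to $\mathbb Z$ with period $M+1$. The two losses are

$$f_\pm(x):=\varphi(x)+\sum_{k\in\mathbb Z}\chi(x-k)\Big[\eta_k+\frac L4\big(\delta_k^2\pm2\delta_k(x-k)\big)\Big].$$

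They are periodic, so every $F_\nu$ attains its minimum. On the *well* $|x-k|\le1/8$, they equal $\eta_k+\frac L4(x-k\pm\delta_k)^2$.

As $\kappa\to0$, both losses converge to $\varphi$ uniformly, together with their first three derivatives. For small $\kappa$ they therefore have the stated smoothness, every $\delta_k$ is at most $1/8$, and outside the wells $f_\pm\ge c_0$ for some $c_0>0$ independent of $\kappa$.

Fine-tuning from a point of a well stays in that well. For $0\le j,k\le M$, the minimum of $F_{js}$ over well $k$ is consequently

$$\eta_k+E^{-2j}\,\frac{L\delta_k^2}4=\kappa E^{-j}\big(E^{j-k}+E^{k-j}\big).$$

This equals $2\kappa E^{-j}$ for $k=j$, and exceeds $(1+\epsilon)\,2\kappa E^{-j}$ for $k\ne j$. Outside the wells, (14) gives $F_{js}\ge e^{-2\gamma T}c_0$, which exceeds $2(1+\epsilon)\kappa$ for small $\kappa$.

A model that serves $js$ must therefore lie in a well congruent to $j$ modulo $M+1$. Hence $K_\epsilon(T)\ge M+1$. The claim follows from $s\le1+2\log(2+2\epsilon)/(\alpha L)$. ∎
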